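# On the consistency of posterior mixtures: contiguity in place of compactness

Claude

*Autonomous unpublished manuscript*

Let \(X_1,\dots,X_n\) be independent, with laws \(P_{\theta_1},\dots,P_{\theta_n}\) from a dominated family. A hyperprior on the mixing distribution gives a posterior mixture \(P_{\hat\omega}\), which estimates the average of these laws. Datta (1991) proved its uniform \(L_1\) consistency for compact state spaces, under continuity and an integrability condition on likelihood ratios. We show that compactness can be replaced by contiguity. If the likelihood ratios are bounded, the mean squared \(L_1\) error is \(O(d_n^{1/2}+n^{-1/2})\) whatever the size of the state space, where \(d_n\) is the index of resolvability of the hyperprior. The exponent of \(d_n\) cannot be improved, and the posterior distribution itself may be inconsistent. For i.i.d. data, Kullback–Leibler support and a local contiguity condition suffice for consistency. For an \(L_1\) continuous family on a compact state space, we give a necessary and sufficient condition for uniform consistency under every hyperprior of full support.

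## 1. Introduction

The compound and empirical Bayes problems of Robbins (1951, 1956) concern independent observations \(X_i\sim P_{\theta_i}\). The states are fixed in the first problem and drawn from an unknown distribution in the second. A Bayesian treats them as a sample from a distribution \(\omega\), gives \(\omega\) a hyperprior \(\Lambda\), and forms the posterior mean \(\hat\omega\). The resulting rules are judged largely through the mixture \(P_{\hat\omega}=\int P_\theta\,d\hat\omega\), which is also the predictive distribution.

Let \(G_n\) be the empirical distribution of the states. Theorem 3.1 of Datta (1991) states that

\[
\sup_{\boldsymbol\theta\in\Theta^n}E_{\boldsymbol\theta}\|P_{\hat\omega}-P_{G_n}\|\to0 \tag{1.1}
\]

for every \(\Lambda\) of full support, under three assumptions:

- \(\Theta\) is compact.
- (A1) The density \(p_\theta(x)\) is continuous in \(\theta\).
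- (A2) The functions \(\sup_{\theta'}|\log(p_\theta/p_{\theta'})|\) are integrable under \(P_\theta\), uniformly in \(\theta\).

His Theorem 3.2 is an i.i.d. version for hyperpriors of compact support. His Remark 3.2, which points to the finite case of Gilliland, Boyer and Tsao (1982), suggests that the assumptions can be relaxed.

Later compound results treat particular families. Majumdar (1996) considered compact Gaussian shift experiments. Majumdar, Gilliland and Hannan (1999) obtained rates for finitely many component distributions, and Ignatiadis and Kankanala (2026) for bounded normal means.

For i.i.d. data there is a general theory starting from Schwartz (1965). It adds to Kullback–Leibler support an entropy, summability or sieve condition, and concludes that the posterior concentrates near the truth. See Barron, Schervish and Wasserman (1999), Ghosal, Ghosh and Ramamoorthi (1999), Walker (2004), Kleijn and Zhao (2019), and Bariletto and Walker (2026). The extra condition can be avoided by changing the estimator. One may average the predictive distributions over sample sizes [Barron (1987, 1999)], or temper the likelihood [Walker and Hjort (2001), Zhang (2006)]. As far as we know, the general \(L_1\) theorems for \(P_{\hat\omega}\) itself all pass through concentration of the posterior.

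We prove consistency of \(P_{\hat\omega}\) without such concentration. Besides prior mass, we require that mixtures close to the truth on finitely many sets do not nearly vanish where the truth has mass. For compound data we also require either a common lower envelope for the densities, or continuity of the family and tightness of the \(G_n\). The argument gives finite sample bounds that do not involve the size of the model. In the special models above, the known rates are better than these bounds. Convergence is in mean throughout.

We also determine what is needed in place of A2. For an \(L_1\) continuous family on a compact \(\Theta\), (1.1) holds for all hyperpriors of full support exactly when a uniform integrability property holds for a second category set of \(\omega\). This criterion is strictly stronger than the one for consistency at each fixed mixing distribution. Sufficient conditions for Kullback–Leibler support of mixture priors were given by Wu and Ghosal (2008). Inconsistent priors and the use of category go back to Freedman (1963, 1965).

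The proof combines three known devices:

- the harmonic mean formula for leave-one-out predictive densities [Gelfand and Dey (1994)];
- a change of measure inequality of the kind used by Zhang (2006);
- the stability of symmetrized product measures [Hannan and Huang (1972); see also Han and Niles-Weed (2024)].

Høgsgaard, Rebeschini and Wegel (2026) use a different leave-one-out argument for exponential weights at high temperature.

Section 2 fixes the models and Section 3 states the results. Applications and examples occupy Sections 4 and 5, and the proofs are in Section 6.

## 2. The Bayes model and the sampling models

Let \(\Theta\) be a separable metric space. Let \(p_\theta(x)\) be jointly measurable densities of \(P_\theta\) with respect to a \(\sigma\)-finite measure \(\mu\). Write \(\Omega\) for the probabilities on \(\Theta\) with the weak topology, and put \(p_\omega=\int p_\theta\,d\omega\). Lower case letters denote densities, and \(\|P-Q\|=\int|p-q|\,d\mu\).

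A hyperprior \(\Lambda\) is a probability on \(\Omega\), with support \(S_\Lambda\). The posterior \(\hat\Lambda\) has \(\Lambda\)-density proportional to \(\prod_{i\le n}p_\omega(X_i)\). If this cannot be normalized, set \(\hat\Lambda=\Lambda\). We write \(\langle\cdot\rangle\) for integration over \(\omega\) under \(\hat\Lambda\), so that \(p_{\hat\omega}=\langle p_\omega\rangle\). A prior on the family \(\{P_\theta\}\) itself is the special case in which \(\Lambda\) sits on point masses.

We use two sampling models.

(i) *The i.i.d. model.* The \(X_i\) are i.i.d. with a law \(Q\ll\mu\), not necessarily a mixture. Expectation is denoted by \(E_Q\).

(ii) *The compound model.* For \(\boldsymbol\nu\in\Omega^n\), the \(X_i\) are independent with laws \(P_{\nu_i}\). Expectation is denoted by \(E_{\boldsymbol\nu}\), and \(\bar\nu=n^{-1}\sum\nu_i\). The choice \(\nu_i=\delta_{\theta_i}\) gives \(\bar\nu=G_n\), and the choice \(\nu_i=G\) gives the empirical Bayes model.

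We call \(\Lambda\) *consistent on* \(\mathcal G\subset\Omega\) if

\[
\sup\{E_{\boldsymbol\nu}\|P_{\hat\omega}-P_{\bar\nu}\|:\boldsymbol\nu\in\Omega^n,\ \bar\nu\in\mathcal G\}\to0 .
\]

Let \(K(Q,P)=\int\log(q/p)\,dQ\) and \(\mathcal U_\delta(Q)=\{\omega:K(Q,P_\omega)\le\delta\}\). Barron's index of resolvability, in the form we need, is

\[
d_n(Q)=\inf_{\delta>0}\{\delta-n^{-1}\log\Lambda(\mathcal U_\delta(Q))\}.
\]

It tends to zero if \(Q\) is in the Kullback–Leibler support, that is, if \(\Lambda(\mathcal U_\delta(Q))>0\) for all \(\delta>0\). Finally, put

\[
\kappa_M(Q,P)=\int(q-Mp)_+\,d\mu,\qquad \tau(M)=\sup_\theta\int(p_\theta-M\ell)_+\,d\mu ,
\]

where \(\ell\) is the \(\mu\)-essential infimum of the \(p_\theta\).

## 3. Consistency of the posterior mixture

The first theorem makes no assumption on the family or the hyperprior.

**Theorem 3.1.** *Let \(n\ge1\) and \(M\ge1\).*

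(a) *In the i.i.d. model,*

\[
E_Q\|P_{\hat\omega}-Q\|^2\le6E_Q\langle\kappa_M(Q,P_\omega)\rangle+6\sqrt{Md_n(Q)} . \tag{3.1}
\]

*If \(p_\omega\ge q/M\) a.e. for \(\Lambda\)-almost all \(\omega\), then also*

\[
E_Q\int\frac{(q-p_{\hat\omega})^2}{p_{\hat\omega}}\,d\mu\le2\sqrt{Md_n(Q)}+Md_n(Q). \tag{3.2}
\]

(b) *In the compound model, for every \(\boldsymbol\nu\) and every \(L\ge1\),*

\[
E_{\boldsymbol\nu}\|P_{\hat\omega}-P_{\bar\nu}\|^2\le6\tau(M)+4M\tau(L)+2M\sqrt{L/n}+6\sqrt{Md_n(P_{\bar\nu})}. \tag{3.3}
\]

**Corollary 3.1.** *Suppose \(\tau(M)\to0\) as \(M\to\infty\), as is the case under A2. Then, for any \(\varepsilon_n\to0\),*

\[
\sup\{E_{\boldsymbol\theta}\|P_{\hat\omega}-P_{G_n}\|:\boldsymbol\theta\in\Theta^n,\ d_n(P_{G_n})\le\varepsilon_n\}\to0 .
\]

*If \(p_\theta\le Mp_{\theta'}\) a.e. for all \(\theta,\theta'\), then for every \(\boldsymbol\theta\),*

\[
E_{\boldsymbol\theta}\|P_{\hat\omega}-P_{G_n}\|^2\le6\sqrt{Md_n(P_{G_n})}+2M^{3/2}n^{-1/2}.
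\]

*Proof.* We have \(\tau(M)\le\sup_\theta P_\theta(p_\theta>M\ell)\), which tends to zero under A2. In (3.3), let \(n\), \(L\) and \(M\) tend to infinity in that order. For the last assertion take \(L=M\), and note that \(\tau(M)=0\). □

A common envelope is more than consistency requires. A *setwise neighborhood* of \(Q\) is a set \(\{P:|P(A_l)-Q(A_l)|<\eta,\ l\le m\}\), with finitely many measurable sets \(A_l\). For a set \(\mathcal Q\) of laws, consider the following conditions.

**B1.** \(\Theta\) is complete, and \(\theta\mapsto P_\theta\) is continuous in \(\|\cdot\|\).

**B2.** \(\inf_{Q\in\mathcal Q}\Lambda(\mathcal U_\delta(Q))>0\) for every \(\delta>0\).

**B3.** For every \(Q\in\mathcal Q\) and \(\varepsilon>0\), there are \(M\ge 1\) and a setwise neighborhood \(N\) of \(Q\) such that \(\kappa_M(Q,P_\omega)\le\varepsilon\) whenever \(\omega\in S_\Lambda\) and \(P_\omega\in N\).

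Condition B3 says that \(Q\) is contiguous to mixtures that approach it setwise. Those mixtures may stay far from \(Q\) in \(L_1\).

Under B1 the map \(\omega\mapsto P_\omega\) is continuous in \(\|\cdot\|\). Indeed, weak convergence on a separable metric space is uniform over bounded equicontinuous classes [Ranga Rao (1962)], and the functions \(\theta\mapsto P_\theta(A)\) form such a class.

**Theorem 3.2.** (a) *If \(\mathcal Q\) is compact in \(L_1\) and B2 and B3 hold, then \(\sup_{Q\in\mathcal Q}E_Q\|P_{\hat\omega}-Q\|\to0\). In particular, \(\mathcal Q\) may be a single law.*

(b) *Assume B1, and let \(\mathcal G\subset\Omega\) be compact. If B2 and B3 hold for \(\mathcal Q=\{P_G:G\in\mathcal G\}\), then \(\Lambda\) is consistent on \(\mathcal G\).*

**Remark 3.1.** Each of the following gives B3 at \(Q\).

(i) The set \(\{P_\omega:\omega\in S_\Lambda\}\) is relatively compact in \(L_1\). The setwise and norm topologies agree on a norm compact set, so \(M=1\) works.

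(ii) The densities \(p_\omega\), \(\omega\in S_\Lambda\), have a common lower bound that is positive a.e. \([Q]\).

(iii) \(K(Q,P_\omega)\) is bounded on \(S_\Lambda\). This suffices because \(\kappa_M\le(K+1)/\log M\).

Datta's Lemma 6.6 verifies B2 under the hypotheses of his Theorem 3.2, so (i) recovers that theorem. Part (a) of his lemma does not use compactness, and his condition A2″ implies (iii). Hence his Theorem 3.2(a) is true without compactness of \(S_\Lambda\).

**Remark 3.2.** Since \(2\kappa_1(Q,P)=\|P-Q\|\), the first term of (3.1) tends to zero whenever the posterior is \(L_1\) consistent. Example 5.4 shows that Theorem 3.2 also covers inconsistent posteriors, and that B3 cannot be omitted. We do not claim that B3 is necessary for a given family. Example 5.5 shows that the square root of \(d_n\) in (3.1)–(3.3) cannot be replaced by a higher power. By contrast, Barron's average over sample sizes has Kullback–Leibler risk at most \(d_n\).

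We now ask when every hyperprior of full support is consistent. Define

\[
I_M(G,\omega)=\int\Big(\log\frac{p_G}{p_\omega}-M\Big)_+dP_G,\qquad
\Omega_{\mathcal G}=\Big\{\omega:\lim_{M\to\infty}\sup_{G\in\mathcal G}I_M(G,\omega)=0\Big\}.
\]

**Theorem 3.3.** *Assume B1, and let \(\mathcal G\subset\Omega\) be compact and nonempty.*

(a) *Suppose \(\Omega_{\mathcal G}\) is of second category in \(\Omega\), and B3 holds for \(\{P_G:G\in\mathcal G\}\) with \(S_\Lambda=\Omega\). Then every \(\Lambda\) of full support is consistent on \(\mathcal G\).*

(b) *If \(\Omega_{\mathcal G}\) is of first category, there is a \(\Lambda\) of full support with*

\[
\limsup_n\sup_{G\in\mathcal G}E_{P_G}\|P_{\hat\omega}-P_G\|>0 .
\]

**Corollary 3.2.** *Let \(\Theta\) be compact, and let \(\theta\mapsto P_\theta\) be continuous in \(L_1\). Then (1.1) holds for every \(\Lambda\) of full support if and only if*

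\[
\Big\{\omega:\lim_{M\to\infty}\sup_\theta I_M(\delta_\theta,\omega)=0\Big\}\ \text{is of second category in }\Omega. \tag{3.4}
\]

*Proof.* The integrand of \(I_M\), taken with respect to \(\mu\), is convex in \(p_G\). So the set in (3.4) is \(\Omega_{\mathcal G}\) for \(\mathcal G=\Omega\). Sufficiency follows from Theorem 3.3(a) and Remark 3.1(i).

Conversely, partition \(\Theta\) into \(m\) Borel sets on each of which \(P_\theta\) varies by at most \(\eta\). If the states are i.i.d. from any \(G\), then \(E\|P_{G_n}-P_G\|\le2\eta+\sqrt{m/n}\). Thus (1.1) implies \(\sup_GE_{P_G}\|P_{\hat\omega}-P_G\|\to0\), and Theorem 3.3(b) gives necessity. □

**Remark 3.3.** A1 implies \(L_1\) continuity, and under A2 the set in (3.4) is all of \(\Omega\). So Corollary 3.2 contains Datta's Theorem 3.1. For a single \(G\), the set \(\Omega_{\{G\}}\) is \(\{\omega:K(P_G,P_\omega)<\infty\}\).

By Lemma 6.6, under B1 the set \(\Omega_{\mathcal G}\) is of second category exactly when the following holds:

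\[
\text{for each }\varepsilon>0\text{ there are }M\ge1\text{ and a nonempty open }U\subset\Omega\text{ with }I_M\le\varepsilon\text{ on }\mathcal G\times U. \tag{3.5}
\]

## 4. Applications

### 4.1. Estimating the mixing distribution

Let \(\rho\) be a metric for the topology of \(\Omega\).

**Corollary 4.1.** *In the setting of Corollary 3.2, suppose \(\omega\mapsto P_\omega\) is one-to-one. Then \(\sup_{\boldsymbol\theta}E_{\boldsymbol\theta}\,\rho(\hat\omega,G_n)\to0\) for every \(\Lambda\) of full support if and only if (3.4) holds.*

*Proof.* The map \(\omega\mapsto P_\omega\) is a continuous injection of a compact metric space. Both it and its inverse are therefore uniformly continuous, and both metrics are bounded. Apply Corollary 3.2. □

### 4.2. An empirical Bayes testing problem

Consider the two-groups model

\[
p_\theta=\pi\varphi+(1-\pi)\psi_\theta .
\]

The null density \(\varphi>0\) and the null probability \(\pi\in(0,1)\) are known, and \(\{\psi_\theta\}\) is any jointly measurable family of alternative densities. Having seen \(X_1,\dots,X_{n+1}\), i.i.d. from \(P_G\), we must decide under 0–1 loss whether the last observation is null. If \(G\) were known, the Bayes rule would reject when \(p_G(X_{n+1})>2\pi\varphi(X_{n+1})\). The rule that is Bayes against \(\Lambda\) replaces \(p_G\) by \(p_{\hat\omega}\).

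**Corollary 4.2.** *The risk of this rule tends to the Bayes risk against \(G\) in each of the following cases.*

(a) *\(P_G\) is in the Kullback–Leibler support of \(\Lambda\).*

(b) *B1 holds, \(S_\Lambda=\Omega\), and \(\int\log(p_G/\varphi)\,dP_G<\infty\).*

*Proof.* The excess risk is the expected integral of \(|p_G-2\pi\varphi|\) over the set where the two rules differ. On that set the integrand is at most \(|p_G-p_{\hat\omega}|\). Since \(p_\omega\ge\pi\varphi\), Remark 3.1(ii) gives B3, and (a) follows from Theorem 3.2(a). In case (b), \(K(P_G,P_\omega)\) is finite for every \(\omega\), so Theorem 3.3(a) applies. □

No identifiability or entropy condition is involved. For instance, \(\Theta\) may be the space of all densities on the line, with the \(L_1\) metric.

## 5. Examples

**Example 5.1** (Compact families that violate A2). If \(\Theta\) is finite, the set in (3.4) contains every \(\omega\) with positive weights. So (1.1) holds without mutual absolute continuity.

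For the Poisson family with mean in \([0,A]\), A2 fails because of the mean \(0\). However, each \(\omega\) in the open set \(\{\omega:\omega((A/2,A])>0\}\) satisfies \(\log(p_\theta/p_\omega)(x)\le C_\omega+x\log2\) for all \(\theta\). Hence (3.4) holds.

**Example 5.2** (Pointwise but not uniform consistency). Let \(\Theta=\{0\}\cup\{1/k:k\ge2\}\). On the positive integers put

\[
p_0(x)=2^{-x},\qquad P_{1/k}=(1-1/k)P_0+\delta_k/k .
\]

Then A1 holds, and the laws are mutually absolutely continuous. Convexity and the bound \(p_\omega\ge p_0/2\) give \(K(P_G,P_\omega)\le2\log2\) for all \(G\) and \(\omega\). So every hyperprior of full support is consistent at each \(G\).

Now let \(\omega\) have finite support. For large \(k\) we have \(p_\omega(k)\le2^{-k}\), and therefore

\[
I_M(\delta_{1/k},\omega)\ge k^{-1}(k\log2-\log k-M)\to\log2 .
\]

Such \(\omega\) are dense, so (3.5) fails. Thus (1.1) fails for some hyperprior of full support.

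**Example 5.3** (Unbounded normal means). Let \(P_\theta=N(\theta,1)\), \(\theta\in\mathbb R\), and let \(\mathcal G\) be compact. *Every hyperprior of full support is consistent on \(\mathcal G\) if and only if \(\theta^2\) is uniformly integrable over \(\mathcal G\).*

By characteristic functions, weak convergence of \(P_\omega\) to \(P_G\) implies \(\omega\to G\), and hence \(L_1\) convergence. So B3 holds with \(M=1\). Also, the stated condition is equivalent to uniform integrability of \(x^2\) under the \(P_G\).

If \(\omega((-1,1))>0\), then \(\log(p_G/p_\omega)\le C_\omega+(|x|+1)^2/2\). This gives sufficiency.

For necessity, let \(\omega\) have compact support, and put \(g_T=(x^2/4)1\{|x|>T\}\). Pointwise,

\[
g_Tp_G\le p_G\big(\log(p_G/p_\omega)-M\big)_++g_Te^{M+g_T}p_\omega .
\]

The integral of the last term tends to zero as \(T\to\infty\). Hence, for every \(M\),

\[
\sup_GI_M(G,\omega)\ge\lim_T\sup_G\int g_T\,dP_G .
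\]

Without uniform integrability the right side is positive. Compactly supported \(\omega\) are dense, so (3.5) then fails.

The next two examples use large blocks of oscillating densities, as in Barron, Schervish and Wasserman (1999). Their likelihoods are independent, as in the random energy model of Derrida (1981).

In both examples \(\Theta=\{0,1,2,\dots\}\), and a sample point \(x=(x_1,x_2,\dots)\) has i.i.d. coordinates under \(Q=\mu\). We take \(p_0=1\), and for \(j\ge1\) we let \(p_j\) be a nonconstant function of \(x_j\). The data are i.i.d. from \(Q\). Write \(R_n(\omega)=\prod_{i\le n}p_\omega(X_i)\), and let \(\Lambda_J\) be uniform on \(\delta_1,\dots,\delta_J\).

**Example 5.4** (The role of B3). Let \((\omega_k)\) be dense in \(\Omega\setminus\{\delta_0\}\). Given integers \(J(n)\), put

\[
W_n=\int R_n\,d\Lambda_{J(n)},\qquad \Lambda\propto\sum_k\frac{\delta_{\omega_k}+\Lambda_{J(n_k)}}{k!}.
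\]

This hyperprior has full support. It satisfies B2 at \(Q\), because \(K(Q,P_\omega)\le-\log\omega(\{0\})\).

For each \(\omega\ne\delta_0\) we have \(R_n(\omega)\to0\) a.s. We can therefore choose the \(n_k\) recursively so that, at sample size \(n_k\), the terms preceding \(\Lambda_{J(n_k)}\) contribute \(o_P(1/k!)\) to the integrated likelihood. The later terms contribute \(o_P(1/k!)\) by Markov's inequality. So on \(\{W_{n_k}\ge1/2\}\), the posterior is within \(o_P(1)\) in total variation of the posterior under \(\Lambda_{J(n_k)}\).

(i) *The posterior can be inconsistent while its mean is consistent.* Let the \(x_j\) be fair signs, \(p_j=1+x_j/2\) and \(J(n)=2^n\). Then \(EW_n=1\) and \(\operatorname{Var}W_n\le(5/8)^n\). Along \(n_k\), the posterior therefore concentrates on laws at distance \(1/2\) from \(Q\). Yet \(p_\omega\ge1/2\), so \(E_Q\|P_{\hat\omega}-Q\|\to0\) by Theorem 3.1.

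(ii) *B3 cannot be omitted.* Fix \(\alpha\in(0,1)\). Let \(x_j\in\{0,1\}\) equal \(0\) with probability \(\alpha\), and take \(p_j=x_j/(1-\alpha)\) and \(J(n)=\lceil(1-\alpha)^{-n}\rceil\). The number of \(j\le J(n)\) with positive likelihood is asymptotically Poisson with mean one. When this number is one, \(W_n\ge1/2\) and the posterior under \(\Lambda_{J(n)}\) is a point mass. Hence

\[
\limsup_nE_Q\|P_{\hat\omega}-Q\|\ge2\alpha/e ,
\]

although \(\kappa_1(Q,P_\omega)\le\alpha\) for all \(\omega\).

**Example 5.5** (The exponent is sharp). Take the family of Example 5.4(i). *For every \(\varepsilon\in(0,1/10]\) and all large \(n\), there is a hyperprior, depending on \(n\), with*

\[
d_n(Q)\le\varepsilon,\qquad E_Q\|P_{\hat\omega}-Q\|^2\ge\sqrt\varepsilon/14 .
\]

Let \(s=\sqrt{\varepsilon/7}\), \(a=3/4-s\) and \(N=n+1\). Write \(\mathrm{kl}\) for the divergence between Bernoulli laws, and put \(J=\lceil e^{N\,\mathrm{kl}(a,1/2)}\rceil\). Choose \(\omega^\circ=(1-y)\delta_0+y\delta_{J+1}\) with \(K(Q,P_{\omega^\circ})=6s^2\). This is possible because \(6s^2<\frac12\log\frac43\). For \(\Lambda=(\Lambda_J+\delta_{\omega^\circ})/2\) we have \(d_n(Q)\le6s^2+n^{-1}\log2\le\varepsilon\) when \(n\) is large.

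Take \(N\) observations, and let \(Z_j\) be the fraction of them whose \(j\)th coordinate is \(+1\). Cramér's theorem and independence give \(\max_{j\le J}Z_j\to a\) in probability. It follows that

\[
N^{-1}\log\Big(J^{-1}\max_{j\le J}R_N(\delta_j)\Big)\to-\mathrm{kl}(a,3/4)\ge-16s^2/3>-6s^2 .
\]

So the posterior mass of \(\omega^\circ\) tends to zero in probability. Moreover, uniformly in \(j\le J\),

\[
N^{-1}\sum_{i\le N}1/p_j(X_i)=2-\tfrac43Z_j\ge1+\tfrac43s-o_P(1).
\]

Given all \(N\) observations, the posterior mean of \(1/p_\omega(X_N)\) is \(1/p_{\hat\omega}(X_N)\), where \(\hat\omega\) is based on the first \(n\). By exchangeability,

\[
E_Q\int p_{\hat\omega}^{-1}\,dQ\ge1+\tfrac43s-o(1).
\]

Now \(p_{\hat\omega}=1+Y\), where \(Y\) is a linear combination of independent signs and \(|Y|\le1/2\). Hölder's inequality and \(\int Y^4dQ\le3(\int Y^2dQ)^2\) give

\[
\int p_{\hat\omega}^{-1}\,dQ-1\le2\int Y^2\,dQ\le6\|P_{\hat\omega}-Q\|^2 .
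\]

Thus \(E_Q\|P_{\hat\omega}-Q\|^2\ge2s/9-o(1)\), which exceeds \(\sqrt\varepsilon/14\) for large \(n\).

## 6. Proofs

In Lemmas 6.1–6.3, the observations are independent with laws \(Q_1,\dots,Q_n\ll\mu\). Their average \(Q\) satisfies \(d_n=d_n(Q)<\infty\). Put \(r_\omega=p_\omega/q\) on \(\{q>0\}\), and write \(Q_i(g)=\int g\,dQ_i\). Note that \(\sum_iQ_i(r_\omega)\le n\).

**Lemma 6.1.** *The posterior can be normalized almost surely. Let \(F(\omega)\) be a bounded measurable function of \(\omega\), the data and possibly other random variables. If \(E[e^{F(\omega)}\prod_ir_\omega(X_i)]\le1\) for every \(\omega\), then \(E\langle F\rangle\le nd_n\).*

*Proof.* Let \(W=\int\prod_ir_\omega(X_i)\,d\Lambda\). By the inequality of arithmetic and geometric means, \(EW\le1\). If \(\mathcal U=\mathcal U_\delta(Q)\) has positive mass, Jensen's inequality gives

\[
\log W\ge\log\Lambda(\mathcal U)+\int\sum_i\log r_\omega(X_i)\,d\Lambda(\omega\mid\mathcal U).
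\]

The last term is integrable. Its mean is at least \(-n\delta\), because \(\sum_iQ_i=nQ\). Hence \(0<W<\infty\) a.s., and \(E\log W\ge-nd_n\).

Finally, \(\langle F\rangle\le\log(W\langle e^F\rangle)-\log W\), and \(E[W\langle e^F\rangle]\le1\) by hypothesis. Take expectations and use Jensen's inequality again. □

**Lemma 6.2.** *For every measurable set \(A\),*

\[
E\langle|P_\omega(A)-Q(A)|\rangle\le2\sqrt{d_n}+(4n)^{-1/2}.
\]

*Proof.* We may assume \(d_n\le1/4\). Let \(s_\omega\) be the sign of \(Q(A)-P_\omega(A)\), and put \(g_\omega=s_\omega(1_A-P_\omega(A))\). For \(0<\lambda\le1/2\),

\[
\prod_iQ_i\big(r_\omega(1+\lambda g_\omega)\big)\le\Big(\int(1+\lambda g_\omega)\,dP_\omega\Big)^n=1 .
\]

Apply Lemma 6.1 to \(F=\sum_i\log(1+\lambda g_\omega(X_i))\). Since \(\log(1+y)\ge y-y^2\) for \(|y|\le1/2\), we obtain

\[
E\Big\langle n^{-1}\sum_ig_\omega(X_i)\Big\rangle\le d_n/\lambda+\lambda .
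\]

The empirical frequency of \(A\) has mean \(Q(A)\) and variance at most \(1/(4n)\). Replace it by \(Q(A)\), and minimize over \(\lambda\). □

The next lemma is the main step, and it needs some notation. Let \(S\) be the law of a random permutation of \((X_1,\dots,X_n)\). Let \(S_{ij}\) be the same law when \(Q_i\) is replaced by \(Q_j\).

Fix a partition of \(\{1,\dots,n\}\) into blocks of size at least \(b>0\). Choose \(J\) uniformly from \(\{1,\dots,n\}\), and then choose \(I\) uniformly from the block \(B_J\) containing \(J\). The index \(I\) is then uniform as well. Put

\[
\gamma=E\|S_{IJ}-S\|,\qquad z=Mnd_n/b,
\]

and

\[
u(x)=\langle\min(1,Mr_\omega(x))\rangle,\qquad v(x)=\langle r_\omega(x)\rangle .
\]

**Lemma 6.3.** *For every \(M\ge1\),*

\[
E\int\frac uv\,dQ\le(1+\sqrt z)^2+\frac{M\gamma}2, \tag{6.1}
\]

\[
E\|P_{\hat\omega}-Q\|^2\le6E\langle\kappa_M(Q,P_\omega)\rangle+M\gamma+6\sqrt z . \tag{6.2}
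\]

*Proof.* Given \((I,J)\), draw an extra observation \(X_0\) from \(Q_J\). Take \((I,J,X_0)\) independent of the data. The marginal law of \(X_0\) is \(Q\), so the \(n+1\) laws still have average \(Q\). Write \(\langle\cdot\rangle'\) for the posterior expectation given all \(n+1\) observations. Put

\[
f_\omega=\min(M,1/r_\omega),\qquad T=E\langle f_\omega(X_I)\rangle' .
\]

We first bound \(T\). For \(t>0\), let \(\lambda_J=tb/(M|B_J|)\) and

\[
F(\omega)=\sum_{i\in B_J}\log\big(1+\lambda_Jf_\omega(X_i)\big)-tb/M .
\]

Using \(r_\omega f_\omega\le1\), then \(y\le e^{y-1}\) and \(\sum_iQ_i(r_\omega)\le n\), we get

\[
E\Big[e^{F(\omega)}\prod_{i=0}^nr_\omega(X_i)\,\Big|\,J\Big]
\le Q_J(r_\omega)\,e^{-tb/M}\prod_{i=1}^n\big(Q_i(r_\omega)+\lambda_J1\{i\in B_J\}\big)\le Q_J(r_\omega).
\]

The right side has mean at most one. Lemma 6.1, applied to the \(n+1\) observations, gives

\[
E\langle F\rangle'\le(n+1)d_{n+1}\le2nd_n .
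\]

Since \(bf_\omega/(M|B_J|)\in[0,1]\), concavity of the logarithm gives

\[
\log(1+\lambda_Jf_\omega)\ge\frac{bf_\omega}{M|B_J|}\log(1+t).
\]

Therefore \(T\log(1+t)\le2z+t\). Use \(1/\log(1+t)\le1/t+1/2\) and take \(t=2\sqrt z\), or let \(t\downarrow0\) if \(z=0\). The result is

\[
T\le(1+\sqrt z)^2 . \tag{6.3}
\]

We next pass from \(X_I\) to \(X_0\). For a point \(x\) and an \(n\)-tuple \(\mathbf y\), let \(H(x,\mathbf y)\) be the posterior mean of \(f_\omega(x)\) given \((x,\mathbf y)\). This function takes values in \([0,M]\) and is symmetric in \(\mathbf y\).

Given \((I,J)\), the observation \(X_I\) has law \(Q_I\). It is independent of the other \(n\) observations, whose symmetrized law is \(S_{IJ}\). As \(I\) is uniform,

\[
T=E\iint H\,dQ_I\,dS_{IJ}\ge\iint H\,dQ\,dS-\frac{M\gamma}2 .
\]

By Bayes' formula, almost surely,

\[
H(X_0,(X_1,\dots,X_n))=\frac{\langle r_\omega(X_0)f_\omega(X_0)\rangle}{\langle r_\omega(X_0)\rangle}=\frac{u(X_0)}{v(X_0)} .
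\]

Hence \(\iint H\,dQ\,dS=E\int(u/v)\,dQ\), and (6.1) follows from (6.3).

For (6.2), put

\[
a=\int(u/v)\,dQ,\qquad k=\int(1-u)\,dQ=\langle\kappa_M(Q,P_\omega)\rangle .
\]

The function \(uq\) vanishes wherever \(p_{\hat\omega}\) does, and \(u^2\le u\). By the Cauchy–Schwarz inequality,

\[
\Big(\int|p_{\hat\omega}-uq|\,d\mu\Big)^2\le\int\frac{(p_{\hat\omega}-uq)^2}{p_{\hat\omega}}\,d\mu\le1-2(1-k)+a .
\]

Consequently

\[
\|P_{\hat\omega}-Q\|^2\le\big(k+\sqrt{a-1+2k}\big)^2\le6k+2(a-1).
\]

By (6.1), the expectation of the right side is at most \(6Ek+M\gamma+4\sqrt z+2z\). This proves (6.2) when \(z\le1\). When \(z>1\), (6.2) is trivial because its left side is at most \(4\). □

**Lemma 6.4.** *Let \(Q_i=P_{\nu_i}\).*

(a) *For all \(i,j\) and \(L\ge1\), we have \(\|S_{ij}-S\|\le4\tau(L)+2\sqrt{L/n}\).*

(b) *Assume B1, and let \(\mathcal G\) be compact. For each \(\eta\in(0,1/2)\) there is \(\beta>0\) such that, whenever \(\bar\nu\in\mathcal G\), some partition has blocks of size at least \(\beta n\) and \(\gamma\le14\eta\).*

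*Proof.* (a) Every mixture satisfies \(p_\nu\ge\ell\) a.e. and \(\int(p_\nu-L\ell)_+\,d\mu\le\tau(L)\). Let \(c=\int\ell\,d\mu\). If \(c=0\), then \(\tau(L)=1\) and the claim is trivial. Otherwise put \(q^\circ=\ell/c\).

For each \(k\ne i\), generate \(X_k\) from \(Q^\circ\) with probability \(c\), and from a residual law otherwise. Condition on the set of indices that use \(Q^\circ\). Its size \(m\) is binomial with parameters \(n-1\) and \(c\). It is enough to compare the symmetrizations of \(Q_i\times(Q^\circ)^m\) and \(Q_j\times(Q^\circ)^m\).

Let \(g=\min(q_i,L\ell)\). The symmetrization of \((g\mu)\times(Q^\circ)^m\) has density

\[
(m+1)^{-1}\sum_{l=0}^m(g/q^\circ)(y_l)
\]

with respect to \((Q^\circ)^{m+1}\). Each summand lies in \([0,Lc]\) and has mean in \([1-\tau(L),1]\), so its variance is at most \(Lc\). The discarded part of \(Q_i\) has mass at most \(\tau(L)\). Thus the symmetrization of \(Q_i\times(Q^\circ)^m\) is within

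\[
2\tau(L)+\sqrt{Lc/(m+1)}
\]

of \((Q^\circ)^{m+1}\). The same holds for \(Q_j\). Average over \(m\), using \(E[1/(m+1)]\le1/(nc)\).

(b) By Prohorov's theorem, there is a compact \(C\subset\Theta\) with \(G(C^c)\le\eta^2\) for all \(G\in\mathcal G\). Cover the compact set \(\{P_\nu:\nu(C)=1\}\) by \(m\) balls of radius \(\eta\).

At most \(\eta n\) indices have \(\nu_i(C^c)>\eta\). For every other index, \(Q_i\) is within \(2\eta\) of this compact set. These other indices therefore fall into at most \(m\) groups, and within each group \(\|Q_i-Q_j\|\le6\eta\).

Keep as blocks the groups of size at least \(\eta n/m\). At most \(2\eta n<n\) indices remain; add them to one of the blocks. The probability that \(I\) or \(J\) is among them is at most \(4\eta\). Since \(\|S_{ij}-S\|\le\|Q_i-Q_j\|\le2\), we get \(\gamma\le6\eta+8\eta\). Take \(\beta=\eta/m\). □

The last two lemmas serve Theorem 3.3, and we assume B1 in both. The first is a one-sided form of the openness of averaging [compare Eifler (1976)].

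**Lemma 6.5.** *Let \(U\subset\Omega\) be open, \(\omega_1\in U\), and \(\nu\ge t\omega_1\) with \(0<t\le1\). Then \(\nu\) has an open neighborhood \(V\) such that every \(\omega\in V\) satisfies \(\omega\ge(t/2)\omega'\) for some \(\omega'\in U\).*

*Proof.* Approximate \(d\omega_1/d\nu\) in \(L_1(\nu)\) by a continuous \(h:\Theta\to[0,1/t]\). A close enough approximation has \(\nu(h)>1/2\) and \(h\nu/\nu(h)\in U\). The map \(\omega\mapsto\omega'=h\omega/\omega(h)\) is continuous on the open set \(\{\omega(h)>1/2\}\). Let \(V\) be the preimage of \(U\) under this map. On \(V\) we have \(\omega\ge th\omega\ge(t/2)\omega'\). □

We shall use this lemma together with the implication

\[
\omega\ge c\,\omega',\quad 0<c\le 1\quad\Longrightarrow\quad I_{M+\log(1/c)}(G,\omega)\le I_M(G,\omega'). \tag{6.4}
\]

**Lemma 6.6.** *The function \(I_M(G,\cdot)\) is lower semicontinuous. The set \(\Omega_{\mathcal G}\) is of second category if and only if (3.5) holds.*

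*Proof.* If \(\omega_j\to\omega\), then \(p_{\omega_j}\to p_\omega\) in \(L_1\). Fatou's lemma along a.e. convergent subsequences proves the first assertion.

For fixed \(\varepsilon\), the closed sets \(\{\omega:\sup_GI_M(G,\omega)\le\varepsilon\}\), \(M=1,2,\dots\), cover \(\Omega_{\mathcal G}\). If \(\Omega_{\mathcal G}\) is of second category, one of them has an interior point. This is (3.5).

Conversely, take \(M\) and \(U\) from (3.5), and fix \(\omega_1\in U\). The points \((1-t)\nu+t\omega_1\), with \(\nu\in\Omega\) and \(0<t<1\), are dense. By Lemma 6.5 and (6.4), each is interior to

\[
\Big\{\omega:\lim_{M'\to\infty}\sup_GI_{M'}(G,\omega)\le\varepsilon\Big\}.
\]

Intersecting over \(\varepsilon=1/k\) shows that \(\Omega_{\mathcal G}\) is residual. Since \(\Omega\) is Polish, \(\Omega_{\mathcal G}\) is of second category. □

**Proof of Theorem 3.1.** We may assume \(d_n<\infty\). Apply Lemma 6.3 with a single block, so that \(b=n\) and \(z=Md_n\).

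In the i.i.d. model \(\gamma=0\), and (6.2) becomes (3.1). Under the additional hypothesis of (a), \(u=1\) a.e. \([Q]\), and (6.1) becomes (3.2).

For (b), note that \(\kappa_M(P_{\bar\nu},P_\omega)\le\int(p_{\bar\nu}-M\ell)_+\,d\mu\le\tau(M)\). Bound \(\gamma\) by Lemma 6.4(a), and substitute in (6.2). □

**Proof of Theorem 3.2.** In both parts \(\mathcal Q\) is compact in \(L_1\). It is therefore enough to show that the risk tends to zero along any sequence of sampling models with sizes \(n_k\to\infty\) and average laws \(Q^k\to Q\) in \(\mathcal Q\). By B2, \(d_{n_k}(Q^k)\to0\).

Fix \(\varepsilon>0\), and take \(M\) and \(N\) from B3 at \(Q\). Lemma 6.2, applied to the finitely many sets that define \(N\), gives \(E\hat\Lambda\{P_\omega\notin N\}\to0\). We also have \(\kappa_M\le1\) and

\[
\kappa_M(Q^k,P)\le\kappa_M(Q,P)+\|Q^k-Q\| .
\]

Hence \(\limsup_kE\langle\kappa_M(Q^k,P_\omega)\rangle\le\varepsilon\).

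In part (a), use a single block, for which \(\gamma=0\). In part (b), Lemma 6.4(b) supplies partitions with \(M\gamma\le\varepsilon\) and \(b=\beta n_k\), where \(\beta\) does not depend on \(k\). In either case \(z\to0\), and (6.2) gives

\[
\limsup_kE\|P_{\hat\omega}-Q^k\|^2\le7\varepsilon .
\]

As \(\varepsilon\) is arbitrary, the limit is zero. □

**Proof of Theorem 3.3.** (a) By Theorem 3.2(b), it is enough to verify B2. Given \(\delta>0\), take \(M\) and \(U\) from (3.5) with \(\varepsilon=\delta/2\), and fix \(\omega_1\in U\). Choose \(t\in(0,1)\) so small that \(M'=M+\log(2/t)\) satisfies \(2t(1+M')\le\delta/2\). Choose \(G^1,\dots,G^m\in\mathcal G\) whose mixtures form a \(t\)-net of \(\{P_G:G\in\mathcal G\}\).

Let \(V_l\) be the neighborhood of \((1-t)G^l+t\omega_1\) given by Lemma 6.5. Shrink it so that \(\|P_\omega-P_{G^l}\|<3t\) on \(V_l\).

Suppose \(G\in\mathcal G\), \(\|P_G-P_{G^l}\|\le t\) and \(\omega\in V_l\). Then \(I_{M'}(G,\omega)\le\delta/2\) by (6.4), and \(\int(p_G-p_\omega)_+\,d\mu\le2t\). For \(y\ge1\) we have \(\min(\log y,M')\le(1+M')(1-1/y)\). Therefore

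\[
K(P_G,P_\omega)\le I_{M'}(G,\omega)+(1+M')\int(p_G-p_\omega)_+\,d\mu\le\delta .
\]

It follows that \(\inf_{G\in\mathcal G}\Lambda(\mathcal U_\delta(P_G))\ge\min_l\Lambda(V_l)>0\).

(b) By Lemma 6.6, (3.5) fails for some \(\varepsilon>0\). We first find a dense sequence \((\omega_j)\) in \(\Omega\), and points \(G^k\in\mathcal G\), such that

\[
K(P_{G^k},P_{\omega_j})>\varepsilon\quad\text{for all }j\le k. \tag{6.5}
\]

Let \(O_k\subset\Omega^{\mathbb N}\) consist of the sequences for which some \(G\in\mathcal G\) has \(I_1(G,\omega_j)>\varepsilon\) for all \(j\le k\). This set is open by lower semicontinuity.

To see that \(O_k\) is dense, take nonempty open sets \(U_1,\dots,U_k\), and pick a point in each. Apply Lemma 6.5 with \(t=1/k\) at the average of these points. It gives a nonempty open set \(V\) such that every \(\omega\in V\) dominates \(\omega_j/(2k)\) for some \(\omega_j\in U_j\), for each \(j\le k\). Since (3.5) fails, some \(\omega\in V\) and \(G\in\mathcal G\) have \(I_{1+\log(2k)}(G,\omega)>\varepsilon\). By (6.4), \(I_1(G,\omega_j)>\varepsilon\) for all \(j\le k\).

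The dense sequences form a residual subset of the Polish space \(\Omega^{\mathbb N}\). So one of them lies in every \(O_k\). Finally, \(K(P_G,P_\omega)\ge I_1(G,\omega)\), as one sees by integrating

\[
p_G\log(p_G/p_\omega)-p_G+p_\omega\ge p_G\big(\log(p_G/p_\omega)-1\big)_+ .
\]

This proves (6.5).

Passing to a subsequence of \((G^k)\) preserves (6.5), so assume \(G^k\to G\). By (6.5) the mixtures are not all equal, so there is \(\omega_0\) with \(c=\|P_{\omega_0}-P_G\|>0\). Choose \(t\in(0,1)\) with \(-\log(1-t)<\varepsilon\). After discarding initial terms of \((G^k)\), we have \(\|P_{G^k}-P_G\|\le tc/4\) for all \(k\). Put

\[
\omega_k^*=(1-t)G^k+t\omega_0 .
\]

By the triangle inequality, every average of the \(P_{\omega_l^*}\) is at distance at least \(tc/2\) from every \(P_{G^k}\).

We now choose weights \(\lambda_k\) and sample sizes \(n_k\) recursively, starting from \(\lambda_1=1\). At stage \(k\), let the data be i.i.d. from \(P_{G^k}\), and write

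\[
R_n(\omega)=\prod_{i\le n}(p_\omega/p_{G^k})(X_i).
\]

Then \(R_n(\omega_k^*)\ge(1-t)^n\). By (6.5) and the strong law, \(R_n(\omega_j)/(1-t)^n\to0\) a.s. for \(j\le k\). Choose \(n_k>n_{k-1}\) so that, with probability at least \(1-1/k\),

\[
\sum_{j\le k}\lambda_jR_{n_k}(\omega_j)\le\lambda_k(1-t)^{n_k}/k .
\]

Then set \(\lambda_{k+1}=\lambda_k(1-t)^{n_k}/(2k^2)\).

These weights satisfy \(\sum_{j>k}\lambda_j\le\lambda_k(1-t)^{n_k}/k^2\), and \(ER_n(\omega)\le1\) for every \(\omega\). By Markov's inequality, the displayed bound also holds for the sum over \(j>k\), with probability at least \(1-1/k\).

The hyperprior

\[
\Lambda\propto\sum_j\lambda_j(\delta_{\omega_j}+\delta_{\omega_j^*})
\]

has full support. At sample size \(n_k\) under \(P_{G^k}\), with probability at least \(1-2/k\), its posterior gives mass at least \(1-2/k\) to the points \(\omega_l^*\). Hence

\[
\liminf_kE_{P_{G^k}}\|P_{\hat\omega}-P_{G^k}\|\ge tc/2>0 . \qquad\square
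\]
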